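\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{bibrem}{Bibliographic remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}

\title{Exact expert routing \\ with interpolated quantile balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile balancing spreads tokens among the experts of a mixture-of-experts layer by subtracting, in turn, a quantile from each row and each column of the score matrix. It is derived from the dual of an assignment problem. However, it is a coordinate descent on a non-smooth function, and to our knowledge it has remained open whether it solves that problem. We show that the answer depends on the definition of the sample quantile. With a plain order statistic, the algorithm fails on an open set of scores. With any strict interpolation between the two adjacent order statistics, it returns the optimal balanced routing after finitely many steps, for almost all scores. The number of steps is polynomial in the smoothed sense, with a dependence on the noise level that is optimal up to logarithms. It is polylogarithmic in the batch size for independent tokens with a regular law. It also follows that Tukey's median polish finds an exact least absolute deviation fit of almost every table with even sides.
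\end{abstract}

\section{Introduction}

Quantile balancing is an iterative method for equalizing the work of the experts in a mixture-of-experts model \cite{sun,su,neitemeier}. Given the scores $X=(x_{ij})\in\RR^{m\times n}$ of $m$ tokens for $n$ experts, it aims at a solution of
\begin{equation}\label{eq:assignment}
\max_{Y\in\{0,1\}^{m\times n}}\ \ip{X}{Y}\quad\text{subject to}\quad \sum_j y_{ij}=k,\qquad \sum_i y_{ij}=c,
\end{equation}
where $\ip XY=\sum_{ij}x_{ij}y_{ij}$, each token uses $k\in\{1,\dots,n-1\}$ experts, and the capacity $c=mk/n$ is assumed to be an integer. The method maintains one bias $\beta_j$ per expert, and token $i$ is sent to the $k$ experts with the largest values of $x_{ij}-\beta_j$. The update of the biases, given in Section \ref{sect:algo}, only requires quantiles.

There are other ways to balance experts. An auxiliary loss \cite{shazeer} is simple to use, but it interferes with the training objective. Moving the biases by a fixed increment \cite{wang} avoids this and gives approximate balance \cite{han}, but the increment has to be tuned. Problem \eqref{eq:assignment} can also be solved in polynomial time by network flow methods, or handed to an auction algorithm \cite{bertsekas,lewis}, which needs a minimal bid in order not to stall. The attraction of quantile balancing is that it has no step size, temperature or minimal bid. For the same reason it is unclear that it should work. It is an exact coordinate descent on a piecewise linear function, and it does have non-optimal fixed points. We know of no result stating that it reaches a solution of \eqref{eq:assignment}.

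Our approach comes from the study of median shift by Razakarivony and Barrau \cite{rb}. They prove that a bound optimization becomes stationary by combining a finite family of candidates with the remark that no point can enter the active set without a strict gain in the objective. They also exploit the monotonicity of the median in each of its arguments. In quantile balancing, similarly, no entry can cross zero without a strict gain. Two difficulties are new: the iterates may take infinitely many values, and we want to reach the global optimum. We use the monotonicity of order statistics to show that a small gain over many steps forces the iterate either to be optimal or to be close to one of finitely many candidates, and then we show that the second case is unlikely. We make three contributions.
\begin{enumerate}
\item We prove that quantile balancing with interpolated quantiles solves \eqref{eq:assignment} for almost all scores, in a smoothed polynomial number of steps.
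\item We derive a polylogarithmic bound for large batches of independent tokens, and the exactness of median polish on almost all tables with even sides.
\item We show that interpolation and genericity are both needed, and that the dependence on the noise level is nearly optimal.
\end{enumerate}

Section \ref{sect:overview} presents the algorithm and the known results. Section \ref{sect:interpolated} contains the main theorem and its two applications. Section \ref{sect:examples} establishes the limits of the method on synthetic scores.

\section{An overview of quantile balancing}
\label{sect:overview}

We give the algorithm and two readings of it in \ref{sect:algo}, its elementary properties in \ref{sect:elementary}, and the state of the convergence question in \ref{sect:known}.

\subsection{The quantile balancing algorithm}
\label{sect:algo}

A \emph{line} is a row or a column. The \emph{quota} $\nu_v$ of a line $v$ is $k$ for a row and $c$ for a column. If $u$ is the list of entries of $v$, let $U(u)$ be its $\nu_v$-th largest element and $L(u)$ its $(\nu_v+1)$-th largest element. For a fixed $\theta\in[0,1]$, the quantile and the gap of the line are
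\[
Q(u)=\theta U(u)+(1-\theta)L(u),\qquad G(u)=U(u)-L(u).
\]
The quantile is \emph{interpolated} if $0<\theta<1$, and we write $\kappa=\theta(1-\theta)$. The order statistic used in \cite{sun} corresponds to $\theta=0$. The usual linearly interpolated sample quantile of level $1-k/n$ corresponds to $\theta=k/n$, for both rows and columns.

The algorithm starts from $R^0=X$. At step $t\geq1$ it updates all rows if $t$ is odd and all columns if $t$ is even. Updating a line $v$ whose entries in $R^{t-1}$ are $u$ means subtracting $d_v=Q(u)$ from each of them. We write $G_v=G(u)$. In the resulting matrix $R^t$,
\begin{equation}\label{eq:gap}
\text{the $\nu_v$ largest entries of $v$ are $\geq(1-\theta)G_v$ and the others are $\leq-\theta G_v$,}
\end{equation}
and both bounds are attained. Each $R^t$ is a \emph{reduced matrix}, meaning that it has entries of the form $x_{ij}-\alpha_i-\beta_j$.

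A \emph{routing} of a reduced matrix selects $k$ largest entries in each row, with ties broken arbitrarily. It is \emph{balanced} if it selects $c$ entries in each column. A reduced matrix is \emph{solved} if it has no zero entry and each line $v$ has exactly $\nu_v$ positive entries. Let $T$ be the first step at which $R^t$ is solved.

\paragraph{Quantile balancing as a coordinate descent}
Let $\tau=k/n$ and $r_+=\max(r,0)$. Up to a constant, the dual of the linear relaxation of \eqref{eq:assignment} is the minimization over reduced matrices of
\[
f(R)=\sum_{ij}\big((r_{ij})_+-\tau r_{ij}\big)\ \geq 0 .
\]
Odd steps minimize $f$ over $\alpha$, and even steps minimize it over $\beta$. We write $f_t=f(R^t)$, and $f_*$ for the minimum.

\paragraph{Quantile balancing as an order-preserving map}
A row step followed by a column step is a \emph{round}. It replaces $\beta$ with $\Phi(\beta)$, where
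\[
\alpha_i(\beta)=Q\big((x_{ij}-\beta_j)_j\big),\qquad \Phi_j(\beta)=Q\big((x_{ij}-\alpha_i(\beta))_i\big).
\]
The function $Q$ is non-decreasing in each argument and commutes with the addition of a constant. The same then holds for $\Phi$, and both maps are $1$-Lipschitz in the maximum norm.

\medskip
We will also use a \emph{symmetry}. Replacing $(X,k,\theta)$ with $(-X,n-k,1-\theta)$ changes $R^t$ into $-R^t$ and routings into their complements, and preserves the gaps and $f_t$.

\subsection{Elementary properties}
\label{sect:elementary}

\begin{bibrem}
The derivation of the algorithm from duality is due to \cite{sun,su}. The version of \cite{sun} has inequality constraints and therefore clips $\alpha$ and $\beta$ at zero; we study the equality version. The facts of this subsection are routine, and we include them to keep the paper self-contained.
\end{bibrem}

Throughout, $W>0$ is an upper bound on $\max x_{ij}-\min x_{ij}$.

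\begin{prop}\label{prop:basic}
The following properties hold for $t\geq1$.
\begin{enumerate}[(i)]
\item If a line with entries $u$ is updated at step $t$, then $f_{t-1}-f_t\geq\max\{0,L(u),-U(u)\}$.
\item We have $f_t\leq mkW$, and the entries of $R^t$ lie in $[-2W,2W]$.
\item If $0<\theta<1$ and $R^t$ is solved, then all later iterates have the same signs as $R^t$. They minimize $f$, and their routing is the unique solution of \eqref{eq:assignment}.
\end{enumerate}
\end{prop}

\begin{proof}
(i) If $\xi$ is subtracted from the line $v$, its contribution to $f$ is a convex function of $\xi$ with slope $\nu_v-\#\{w:u_w>\xi\}$. This slope is at most $-1$ below $L(u)$, zero between $L(u)$ and $U(u)$, and at least $1$ above $U(u)$. The lines updated at one step are disjoint, so their gains add up.

(ii) Step 1 does at least as well as subtracting $\max x_{ij}$ from all rows, so $f_1\leq\tau mnW=mkW$. Since $Q$ is $1$-Lipschitz, any two $\alpha_i$ differ by at most $W$, and so do any two $\beta_j$. The entries of a line of $R^t$ thus span an interval of length at most $2W$. This interval contains $0$ for the lines just updated, and these lines cover the matrix.

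(iii) In a solved matrix all gaps are positive, so \eqref{eq:gap} shows that an update preserves the signs. For any $Y$ feasible in \eqref{eq:assignment}, the matrix $(y_{ij}-\tau)$ has zero line sums. Hence every reduced matrix $R$ satisfies
\begin{equation}\label{eq:dual}
f(R)=\sum_{ij}\big((r_{ij})_+-y_{ij}r_{ij}\big)+\sum_{ij}(y_{ij}-\tau)x_{ij}.
\end{equation}
The first sum is non-negative. It vanishes when $R$ is solved and $Y$ is its routing, so such an $R$ minimizes $f$. Any other feasible $Y'$ then has $\ip X{Y'-Y}=\ip R{Y'-Y}<0$.
\end{proof}

\subsection{Convergence of balancing algorithms}
\label{sect:known}

By linear programming duality, there are biases for which a solution of \eqref{eq:assignment} is a routing \cite[Appendix B]{neitemeier}. This does not say that the iteration finds them. The closest general theory concerns coordinate descent on non-smooth functions. Werner, Pr\r{u}\v{s}a and Dlask \cite{wpd} showed the advantage of choosing each update in the relative interior of the set of minimizers, which is what interpolation does. Vor\'a\v{c}ek and Werner \cite{vw} proved that several methods of this kind converge to a fixed point, which need not be optimal. Dlask and Werner \cite{dw} identified linear programs for which all such fixed points are optimal, a property that fails here (Section \ref{sect:blocks}). Guarantees of the kind we seek are known for a different algorithm, max-product belief propagation, which keeps messages on every entry \cite{bayati,brunsch}.

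For quantile balancing we distinguish three guarantees:
\begin{enumerate}
\item The sequence $f_t$ is non-increasing.
\item Eventually, the overload $\sum_j(\sum_i y_{ij}-c)_+$ of every routing is at most $n-1$.
\item Eventually, the routing is the solution of \eqref{eq:assignment}.
\end{enumerate}
The table below shows which of them hold. The boxed entries are proved in this paper, and Section \ref{sect:examples} shows that no entry can be added.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Quantile & all scores & almost all scores\\
\hline
Order statistic, $\theta\in\{0,1\}$ & 1 & 1, \fbox{2}\\
\hline
Interpolated, $0<\theta<1$ & 1 & 1, \fbox{2}, \fbox{3}\\
\hline
\end{tabular}
\end{center}

\section{Quantile balancing with interpolation}
\label{sect:interpolated}

In this section $0<\theta<1$. We prove the main theorem in \ref{sect:main}, and apply it to large batches in \ref{sect:batches} and to median polish in \ref{sect:polish}.

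\subsection{Main result}
\label{sect:main}

We regard lines as the vertices, and entries as the edges, of a complete bipartite graph. A \emph{cycle} is a matrix $\chi$ that alternates between $+1$ and $-1$ along a simple cycle of this graph and is zero elsewhere. It has zero line sums and at most $2n$ non-zero entries. We call $X$ \emph{generic} if
\[
\gamma=\min_\chi|\ip X\chi|>0 .
\]
This excludes only finitely many hyperplanes.

A random matrix is \emph{$\phi$-smooth}, with $\phi\geq1$, if each entry has a density bounded by $\phi$ conditionally on all the others. This includes the model of smoothed analysis \cite{st,bv}, in which arbitrary scores are perturbed by independent noises of density at most $\phi$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds.
\begin{enumerate}[(a)]
\item For every generic $X$, the routing is stationary and equal to the solution of \eqref{eq:assignment} from step $T$ on, and
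\[
T\leq C\,\frac{mkn^3W}{\kappa^3\gamma}\,\log^2\frac{nW}{\kappa\gamma}.
\]
\item If $X$ is $\phi$-smooth with entries in $[0,1]$ and $0<\delta<1$, then with probability at least $1-\delta$,
\[
T\leq C\,\frac{m^2kn^{11}\phi}{\kappa^3\delta}\,\log^2\frac{mn\phi}{\kappa\delta}.
\]
\end{enumerate}
\end{theorem}

Part (b) does not follow from (a) by a union bound, because there are exponentially many cycles. We prove both parts by describing the configurations near which the algorithm can slow down.

\begin{dfn}[Candidates]\label{dfn:candidates}
For $Y\in[0,1]^{m\times n}$, let $Z$ be the set of entries where $0<y_e<1$, and let $z_v$ be the number of such entries in line $v$. We call $Y$ a \emph{candidate} if $Z\neq\emptyset$ and:
\begin{enumerate}[(i)]
\item a line with $z_v=0$ contains exactly $\nu_v$ ones;
\item a line with $z_v>0$ contains exactly $\nu_v-\ell_v$ ones, for some integer $1\leq\ell_v\leq z_v-1$;
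\item the entries of $Z$ in row $i$ all have the value $\ell_i/z_i$.
\end{enumerate}
We say that $X$ \emph{supports} $Y$ at precision $\rho$ if some reduced matrix has $r_e\geq0$ where $y_e=1$, $r_e\leq0$ where $y_e=0$, and $|r_e|\leq\rho$ on $Z$.
\end{dfn}

By (ii), the graph $Z$ has no vertex of degree one, so it contains a cycle. For $0<\eta\leq W$, set
\[
\Lambda=\log\frac{8nW}{\kappa^2\eta},\qquad N=\text{the least even integer}\ \geq 1+\frac{2048\,n^2\Lambda^2}{\kappa^2}.
\]
The next proposition says that, away from the candidates, the objective keeps decreasing until the problem is solved.

\begin{prop}\label{prop:strict}
Suppose that $X$ supports no candidate at precision $5\eta$. For every even $t_0\geq2$, either $R^{t_0+N}$ is solved or $f_{t_0}-f_{t_0+N}>\kappa\eta$.
\end{prop}

\begin{proof}
Let $t=t_0+N$. Suppose that $R^t$ is not solved and that $f_{t_0}-f_t\leq\kappa\eta$. We will construct a supported candidate. Below, $G_v$ refers to step $t-1$ for rows and to step $t$ for columns. With $\Gamma_v=G_v+2\eta$, Lemma \ref{lem:gradient} below gives, for every column $j$,
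\begin{equation}\label{eq:smallstep}
|d_j|\leq\frac{\kappa}{4n}\Gamma_j .
\end{equation}

\emph{Construction.} The matrix $R^{t-1}$ is not solved, and it has an unbalanced routing $S$. Indeed, if a row has zero gap, there are two routings with different column sums. Otherwise \eqref{eq:gap} shows that there is no zero entry and that the routing consists of the positive entries, so it cannot be balanced.

Let $S'$ select $c$ largest entries in each column of $R^{t-1}$. Then $S\neq S'$. We say that rows select according to $S$ and columns according to $S'$, and we call the entries of $S\triangle S'$ \emph{disputed}. In each line, fix two \emph{critical} entries: a smallest one that the line selects and a largest one that it does not select.

Let $V$ be the smallest set of lines that contains both lines through each disputed entry and that contains, with any line $v$, the lines crossing $v$ at its critical entries. Let $Z$ consist of the disputed entries and of the critical entries of the lines of $V$. The lines meeting $Z$ are exactly those of $V$. For $v\in V$, let $\ell_v$ be the number of entries of $Z$ that $v$ selects. The critical entries ensure $1\leq\ell_v\leq z_v-1$. Outside $Z$ the selections $S$ and $S'$ agree, and we let $Y$ be their indicator. On $Z$ we put $y_{ij}=\ell_i/z_i$. Then $Y$ is a candidate, and $R^{t-1}$ has the required signs outside $Z$.

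\emph{Precision.} Consider a disputed entry $(i,j)$. By \eqref{eq:gap}, its values in $R^{t-1}$ and $R^t$ have weakly opposite signs, and absolute values at least $\kappa G_i$ and $\kappa G_j$. They differ by $d_j$, so
\[
|r^{t-1}_{ij}|\leq|d_j|\qquad\text{and}\qquad \kappa(G_i+G_j)\leq|d_j|.
\]
With \eqref{eq:smallstep} this gives $G_i+G_j\leq 2\eta/(4n-1)$, and so $\Gamma_i,\Gamma_j\leq3\eta$.

Now let $w$ cross $v$ at a critical entry of $v$ that is not disputed, and let $j\in\{v,w\}$ be the column. This entry attains one of the bounds \eqref{eq:gap} for $v$ and satisfies the corresponding bound for $w$. Hence $G_w\leq G_v+|d_j|/\kappa$, and \eqref{eq:smallstep} yields $\Gamma_w\leq(1-\frac1{4n})^{-1}\Gamma_v$.

A simple path has at most $2n$ edges, and $(1-\frac1{4n})^{-2n}\leq2$. Therefore $\Gamma_v\leq6\eta$ for all $v\in V$. It follows that $G_v\leq4\eta$ on $V$, and that $|d_j|\leq\eta$ for the columns of $V$. Every entry of $Z$ thus has absolute value at most $5\eta$ in $R^{t-1}$, which contradicts the hypothesis.
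\end{proof}

We now prove the estimate used above. A small gain does not directly imply small updates, since a line can move inside its gap without changing $f$. What we show is that the updates become small \emph{relative to the gaps}. The proof is a maximum principle, modelled on Hamilton's gradient estimate for the heat equation \cite{hamilton}.

\begin{lem}\label{lem:gradient}
If $t_0\geq1$ and $f_{t_0}-f_{t_0+N}\leq\kappa\eta$, then every line updated at step $t_0+N$ satisfies $|d_v|\leq\kappa(G_v+2\eta)/(4n)$.
\end{lem}

It rests on a comparison between consecutive steps. For a line $v$ with entries $u$ just before its update, define
\[
D_v^{\pm}=\pm d_v,\qquad
H_v^+=-\frac{L(u)}{\theta}=G_v-\frac{D_v^+}{\theta},\qquad
H_v^-=\frac{U(u)}{1-\theta}=G_v-\frac{D_v^-}{1-\theta}.
\]

\begin{lem}\label{lem:step}
Let $v$ be updated at step $t\geq3$, and let $\sigma$ be a sign with $D_v^\sigma>0$. Put $p=\theta$ if $\sigma=+$, $p=1-\theta$ if $\sigma=-$, and $q=1-p$. There are real numbers $a,b$ with $D_v^\sigma=pa+qb$, and lines $w,w'$ updated at step $t-1$, such that
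\begin{align*}
D_w^{-\sigma}&\geq b, & H_w^{-\sigma}&\leq H_v^\sigma-\frac bq+\frac{f_{t-1}-f_t}{\kappa},\\
D_{w'}^{-\sigma}&\geq a, & H_{w'}^{-\sigma}&\leq H_v^\sigma+\frac bp .
\end{align*}
\end{lem}

\begin{proof}
By symmetry we may take $\sigma=+$. Let $u$ and $u'$ be the entries of $v$ in $R^{t-2}$ and $R^{t-1}$, indexed by the crossing lines. Then $u'_w-u_w=D_w^-$ and $pU(u)+qL(u)=0$. Set $a=U(u')-U(u)$ and $b=L(u')-L(u)$, so that $d_v=pa+qb$.

At least $\nu_v+1$ indices satisfy $u'_w\geq L(u')$, and at most $\nu_v$ satisfy $u_w>L(u)$. So some $w$ has $u'_w\geq L(u')$ and $u_w\leq L(u)$. In particular $D_w^-\geq b$. Since $u'_w$ is an entry of the line $w$ just after its update, \eqref{eq:gap} leaves two cases.
\begin{itemize}
\item If $u'_w\leq-pG_w$, then $G_w\leq-L(u')/p=H_v^+$, and so $H_w^-\leq H_v^+-b/q$.
\item If $u'_w\geq qG_w$, then
\[
H_w^-\leq\frac{u'_w-D_w^-}{q}=\frac{u_w}q\leq\frac{L(u')-b}{q}=H_v^+-\frac bq+\frac{L(u')}{\kappa},
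\]
and $L(u')\leq f_{t-1}-f_t$ by Proposition \ref{prop:basic}(i).
\end{itemize}
The same counting gives $w'$ with $u'_{w'}\geq U(u')$ and $u_{w'}\leq U(u)$, whence $D_{w'}^-\geq a$. As $u'_{w'}\geq d_v>0$, we have $u'_{w'}\geq qG_{w'}$. Therefore
\[
H_{w'}^-\leq\frac{u_{w'}}q\leq\frac{U(u)}q=-\frac{L(u)}p=H_v^++\frac bp .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gradient}]
Let $B=8nW/\kappa^2$ and $\varepsilon=\kappa/(8n)$. Then $\Lambda=\log(B/\eta)\geq1$ and $\exp(-\Lambda)\leq\varepsilon$. The function
\[
F(h)=h+\frac h\Lambda\log\frac Bh
\]
is non-decreasing on $(0,B]$, the ratio $F(h)/h$ is decreasing, and $h\leq F(h)\leq2h$ on $[\eta,B]$.

For a line updated at a step $t\in(t_0,t_0+N]$, put
\[
h_v^\sigma=H_v^\sigma+\eta+\frac{f_{t_0}-f_t}{\kappa}.
\]
Proposition \ref{prop:basic} gives $-(f_{t-1}-f_t)/\kappa\leq H_v^\sigma\leq2W/\kappa$, and so $\eta\leq h_v^\sigma\leq\kappa B$. Let $A_t$ be the least $A\geq\varepsilon$ such that $D_v^\sigma\leq AF(h_v^\sigma)$ for both signs and all lines updated at step $t$. We have $A_{t_0+1}\leq2W/\eta\leq\exp(\Lambda)$. We claim that, for $t_0+2\leq t\leq t_0+N$,
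\begin{equation}\label{eq:decay}
A_t\leq\max\Big\{\varepsilon,\ \Big(1-\frac{\varepsilon^2}{16\Lambda}\Big)A_{t-1}\Big\}.
\end{equation}

Take $v,\sigma$ at step $t$ with $D=D_v^\sigma>0$, and write $h=h_v^\sigma$ and $A=A_{t-1}$. With the notation of Lemma \ref{lem:step}, let $h_1=h-b/q$ and $h_2=h+b/p$. That lemma gives $h_1\geq h_w^{-\sigma}>0$ and $h_2\geq h_{w'}^{-\sigma}>0$. Since $qh_1+ph_2=h\leq\kappa B$, both are at most $B$. Consequently
\[
b\leq AF(h_1),\qquad a\leq AF(h_2),\qquad D=qb+pa .
\]
\begin{itemize}
\item Suppose $b\leq\varepsilon h/4$. Then $qb\leq qAF(h)/4$. Also
\[
pF(h_2)\leq p\max(1,h_2/h)F(h)\leq(p+q/4)F(h).
\]
So $D\leq(1-q/2)AF(h)$, and $q/2\geq\varepsilon^2/(16\Lambda)$.
\item Suppose $b>\varepsilon h/4$. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the probability vector $(qh_1/h,ph_2/h)=(q-b/h,p+b/h)$ from $(q,p)$. Pinsker's inequality gives $\mathrm{KL}\geq2(b/h)^2\geq\varepsilon^2/8$. Using $h\geq F(h)/2$, we get
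\[
\frac DA\leq qF(h_1)+pF(h_2)=F(h)-\frac h\Lambda\mathrm{KL}\leq\Big(1-\frac{\varepsilon^2}{16\Lambda}\Big)F(h).
\]
\end{itemize}
This proves \eqref{eq:decay}. Since $N-1\geq32\Lambda^2/\varepsilon^2$, we obtain $A_{t_0+N}\leq\max\{\varepsilon,\exp(-\Lambda)\}=\varepsilon$. At that step, choose $\sigma$ with $D_v^\sigma=|d_v|$. Then $H_v^\sigma\leq G_v$, so $|d_v|\leq2\varepsilon h_v^\sigma\leq2\varepsilon(G_v+2\eta)$.
\end{proof}

It remains to show that random scores rarely support a candidate. We use an isolation argument in the tradition of \cite{mvv,bv}. A supported candidate is nearly optimal for an assignment problem with modified capacities, and there are exponentially many possible modifications. However, a large modification forces many independent cycles in $Z$, and each of these costs a small factor in probability.

\begin{prop}\label{prop:isolation}
A $\phi$-smooth matrix supports some candidate at precision $\rho$ with probability at most $2^{13}mn^9\phi\rho$.
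\end{prop}

\begin{proof}
For each candidate $Y$, fix a spanning forest of $Z$. Let $K$ be the set of entries of $Z$ outside this forest, and let $s=|K|\geq1$. If $V$ is the set of lines meeting $Z$, then $|Z|\leq|V|+s-1$. Each row of $V$ has $z_i\geq2$, so $|V|\leq n+|Z|/2$. It follows that
\begin{equation}\label{eq:euler}
|Z|\leq2(n+s-1)\leq2ns,\qquad\sum_{v\in V}(z_v-2)=2|Z|-2|V|\leq2s .
\end{equation}
The \emph{type} of $Y$ consists of the set $K$, the values of $Y$ on $K$, and the column sums of $Y$. The row sums of a candidate always equal $k$.

\emph{Number of types.} For a given $s$, there are at most $(3mn/s)^s$ sets $K$. The values on $K$ are determined by the pairs $(\ell_i-1,z_i-\ell_i-1)$ of the rows meeting $K$. These are at most $2s$ non-negative integers with sum at most $2s$, which leaves at most $\binom{4s}{2s}\leq16^s$ possibilities.

The sum of a column outside $V$ is $c$. For $j\in V$ it is
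\[
c+\Big(\frac{z_j}2-\ell_j\Big)+\sum_{i:(i,j)\in Z}\Big(\frac{\ell_i}{z_i}-\frac12\Big).
\]
A line with $z_v=2$ has $\ell_v=1$ and contributes nothing to the brackets. The column sums are therefore determined by a list describing the lines with excess $\xi=z_v-2\geq1$. For a row, we record $\ell_i$ and the set of columns where it meets $Z$, but not its index. Given $\xi$, this allows at most $n^{\xi+2}\leq n^{3\xi}$ descriptions. For a column, we record $j$ and $\ell_j$, which allows $n(\xi+1)\leq n^{3\xi}$ descriptions. There are $2^{2s}$ sequences of positive integers with sum at most $2s$. By \eqref{eq:euler}, there are thus at most $2^{2s}(2n^3)^{2s}=(16n^6)^s$ lists. In total there are at most $(768\,mn^7/s)^s$ types.

\emph{Probability of a type.} Suppose that $X$ supports $Y$ through the reduced matrix $R$. Any $Y''\in[0,1]^{m\times n}$ with the same line sums as $Y$ satisfies
\begin{equation}\label{eq:nearopt}
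\ip X{Y''-Y}=\ip R{Y''-Y}\leq|Z|\rho\leq2ns\rho .
\end{equation}
Let $X'$ agree with $X$ outside $K$ and support a candidate $Y'$ of the same type. As $Y$ and $Y'$ agree on $K$, we have $\ip{X'-X}{Y-Y'}=0$.

Fix $e\in K$, and let $\chi$ be the cycle that $e$ closes in the forest of $Y$, with $\chi_e=1$. The matrices $Y\pm\chi/n$ have entries in $[0,1]$. Applying \eqref{eq:nearopt} to $(X',Y')$ and to $(X,Y)$ gives
\[
\ip{X'}{Y\pm\chi/n-Y'}\leq2ns\rho,\qquad\ip X{Y'-Y}\leq2ns\rho .
\]
Adding these, we get $|\ip{X'}\chi|\leq4n^2s\rho$. We also have $|\ip X\chi|=|\ip R\chi|\leq2n\rho$. The cycle meets $K$ only at $e$, so
\[
|x'_e-x_e|=|\ip{X'-X}{\chi}|\leq5n^2s\rho .
\]
Thus, once the entries outside $K$ are fixed, the values on $K$ for which this type is supported lie in a box of side $5n^2s\rho$. Conditioning on one entry at a time shows that this box has probability at most $(5n^2s\rho\phi)^s$.

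Summing over the types bounds the probability by $\sum_{s\geq1}\zeta^s$, where $\zeta=2^{12}mn^9\phi\rho$. This is at most $2\zeta$ when $\zeta\leq1/2$, and the claim is trivial otherwise.
\end{proof}

We can now conclude. If $X$ supports no candidate at precision $5\eta$, Proposition \ref{prop:strict} applied to consecutive blocks of $N$ steps gives, for every even $t_0\geq2$,
\begin{equation}\label{eq:time}
T\leq t_0+N\Big(1+\frac{f_{t_0}-f_*}{\kappa\eta}\Big).
\end{equation}
Take $t_0=2$, so that $f_{t_0}-f_*\leq mkW$. For part (a), choose $\eta=\gamma/(11n)$, which is at most $W$ because $\gamma\leq2W$. A supported candidate would contain a cycle with $|\ip X\chi|\leq10n\eta<\gamma$, so there is none. For part (b), choose $W=1$ and
\begin{equation}\label{eq:eta}
\eta=\frac{\delta}{2^{16}mn^9\phi},
\end{equation}
and apply Proposition \ref{prop:isolation}. In both cases \eqref{eq:time} gives the announced bound, and Proposition \ref{prop:basic}(iii) gives stationarity and optimality. Theorem \ref{thm:main} is proved.

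\subsection{Application 1: Large batches of independent tokens}
\label{sect:batches}

In training, there are far more tokens than experts. A polynomial dependence on $m$ cannot be avoided in the smoothed model (Section \ref{sect:blocks}), but it disappears when the tokens are drawn from a fixed regular law.

\begin{theorem}\label{thm:iid}
Let the rows of $X$ be independent with a common law $P$ on $\RR^n$. Assume that $P$ has a finite mean and a positive continuous density, and that each coordinate has conditional density at most $\phi$ given the others. There is a constant $C$, depending only on $P,n,k,\theta$, such that for $0<\delta<1$,
\[
T\leq\frac C\delta\log^4\frac m\delta
\]
with probability at least $1-\delta-C/m$.
\end{theorem}

The hypotheses hold for any law with a finite mean after the addition of independent isotropic Gaussian noise.

\begin{proof}
We use order preservation to bring $f_t$ close to $f_*$, and then apply \eqref{eq:time}. All constants depend only on $P,n,k,\theta$, and we may assume that $m$ is large. Write $\osc$ for the largest coordinate of a vector minus its smallest. By duality, choose $\beta^*$ with $\min_j\beta_j^*=0$ for which some routing $Y^*$ is balanced. Let $R^*$ have entries $x_{ij}-\alpha_i(\beta^*)-\beta^*_j$, and let $G_i^*$ be its row gaps.

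\emph{The optimal biases are bounded.} Choose $M$ with $P(\osc x\leq M)>1-1/(2n)$. With probability $1-O(1/m)$, more than $m(n-1)/n$ tokens have oscillation at most $M$. Suppose that the sorted values of $\beta^*$ have a jump larger than $M$, and let $J$ be the set of experts below the jump. Each of these tokens then selects $\min(k,|J|)\geq k|J|/(n-1)$ experts in $J$. The load of $J$ exceeds $c|J|$, a contradiction. Hence $\beta^*\in[0,nM]^n$.

\emph{Counting tokens.} We use the following consequence of the Vapnik--Chervonenkis relative deviation inequalities \cite[Theorem 5.1]{bbl}. For a class of sets of finite VC dimension there is $C_0$ such that, with probability at least $1-1/m$, every set $E$ of the class contains between $mP(E)/2-C_0\log m$ and $2mP(E)+C_0\log m$ sample points. We apply this to the intersections of at most $2n$ half-spaces.

For a token $x$, write $u=x-\beta^*$. Its gap is at most $g$ only if $|u_j-u_l|\leq g$ for some $j\neq l$, and each such slab has $P$-measure at most $2\phi g$. Therefore
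\begin{equation}\label{eq:few}
\#\{i:G_i^*\leq g\}\leq C_1(mg+\log m)\qquad\text{for all }g\geq0 .
\end{equation}
For $j\neq j'$ and $0<\Delta\leq1$, call a token \emph{$(j,j',\Delta)$-good} if $u_{j'}\in[0,1]$, $u_j-u_{j'}\in(0,\theta\Delta/2]$, the first $k-1$ other coordinates lie in $[3,4]$, and the remaining ones lie in $[-2,-1]$. This region has volume $\theta\Delta/2$ and stays in a fixed compact set, where the density is bounded below. So, for a constant $\mu_1>0$, the number of good tokens is at least
\begin{equation}\label{eq:many}
\mu_1m\Delta-C_0\log m .
\end{equation}

\emph{Contraction.} Let $\one_l$ be the $l$-th unit vector and $\one$ the all-ones vector. We claim that there are a constant $0<\mu\leq\theta/2$ and a threshold $\Delta_0=C_2(\log m)/m$ such that
\begin{equation}\label{eq:push}
\Phi(\beta^*-\Delta\one_l)\leq\beta^*-\mu\Delta\one\qquad\text{for all $l$ and all }\Delta\in[\Delta_0,1].
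\end{equation}
Fix $j$, and choose $j'\neq j$ with $l\in\{j,j'\}$. Put $g_i=x_{ij}-\beta_j^*-\alpha_i(\beta^*-\Delta\one_l)$. We must show that $Q(g)\leq-\mu\Delta$. By monotonicity, $g_i\leq r^*_{ij}$.

A $(j,j',\Delta)$-good token is sent to $j$ by $Y^*$. After $u_l$ is raised by $\Delta$, it has $k$ coordinates at least $u_{j'}+\Delta$ and $k+1$ coordinates at least $u_{j'}$. Its quantile is then at least $u_{j'}+\theta\Delta$, so $g_i\leq-\theta\Delta/2\leq-\mu\Delta$. A token that $Y^*$ does not send to $j$ has $g_i\leq-\theta G_i^*$, so it has $g_i>-\mu\Delta$ only if $G_i^*<\mu\Delta/\theta$. For $\mu$ small and $C_2$ large, \eqref{eq:few} and \eqref{eq:many} show that such tokens are fewer than the good ones. Since $Y^*$ sends exactly $c$ tokens to $j$, fewer than $c$ of the $g_i$ exceed $-\mu\Delta$. This proves \eqref{eq:push}.

Now let $\beta=\beta^*+h$ with $\osc h\geq\Delta_0$. Put $\Delta=\min(1,\osc h)$, and let $l$ minimize $h_l$. Then $\beta\leq\beta^*-\Delta\one_l+(\max h)\one$. Since $\Phi$ preserves order and commutes with constants,
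\[
\max(\Phi(\beta)-\beta^*)\leq\max h-\mu\Delta .
\]
By symmetry, after enlarging $C_2$ if necessary, we also have $\min(\Phi(\beta)-\beta^*)\geq\min h$. Each round therefore lowers $\osc h$ by at least $\mu\min(1,\osc h)$, until it is below $\Delta_0$. Initially $\osc h\leq nM$, so this takes $O(\log m)$ rounds.

\emph{End of the proof.} After the next row step, the current matrix $R$ is within $\Delta_0$ of $R^*$ in every entry. Apply \eqref{eq:dual} with $Y^*$. Its first sum vanishes at $R^*$, so at $R$ it equals $f(R)-f_*$. Each of its terms is at most $\Delta_0$, and is zero unless $|r_{ij}^*|\leq\Delta_0$, which requires $G_i^*\leq\Delta_0/\kappa$. By \eqref{eq:few}, we get $f_{t_0}-f_*=O((\log^2m)/m)$ for an even $t_0=O(\log m)$.

By Markov's inequality, we can take $W=m^2$ with probability $1-O(1/m)$. Choose $\eta$ as in \eqref{eq:eta}, so that $N=O(\log^2(m/\delta))$. The matrix $X$ is $\phi$-smooth, and Proposition \ref{prop:isolation} does not require bounded scores. So \eqref{eq:time} holds outside a further event of probability $\delta$, and gives the result.
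\end{proof}

\subsection{Application 2: Median polish}
\label{sect:polish}

Tukey's median polish \cite{tukey} fits an additive model $\alpha_i+\beta_j$ to a table by alternately subtracting row and column medians. It is known that it can stop short of the least absolute deviation fit \cite{siegel,kemperman}. For even sides and the usual median, halfway between the two central values, this happens only on a null set.

\begin{prop}\label{prop:polish}
If $m$ and $n$ are even, median polish reaches a global minimizer of $\sum_{ij}|x_{ij}-\alpha_i-\beta_j|$ after finitely many steps on every generic table. The bounds of Theorems \ref{thm:main} and \ref{thm:iid} apply, under their respective hypotheses.
\end{prop}

\begin{proof}
Median polish is the case $k=n/2$, $\theta=1/2$, for which $f(R)=\frac12\sum_{ij}|r_{ij}|$. A solved matrix minimizes $f$ by Proposition \ref{prop:basic}(iii).
\end{proof}

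\section{Results on synthetic scores}
\label{sect:examples}

We now analyze two families of scores. The first shows the role of the noise, and the second the role of interpolation.

\subsection{Two groups of experts}
\label{sect:blocks}

Let $n=4$, $k=1$ and $m=4c$. Suppose that $3c-1$ tokens have scores $(1,1,0,0)$ and that the other $c+1$ have scores $(0,0,1,1)$. After one step, every line $v$ has no positive entry and at least $\nu_v+1$ zeros. For every $\theta$, the algorithm stays there, with an overload of at least $c-1$. So guarantees 2 and 3 fail for arbitrary scores. Noise repairs this, but the factor $\phi$ and one factor $m$ in Theorem \ref{thm:main}(b) are necessary.

\begin{prop}\label{prop:lower}
Let $n=4$, $k=1$, $\phi\geq16$, and let $m=4c$ be larger than an absolute constant. There is a $\phi$-smooth matrix with entries in $[0,1]$ such that, for every $\theta$, we have $T\geq m\phi/256$ with probability at least $1/2$.
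\end{prop}

\begin{proof}
A first group of $2c+1$ tokens prefers experts $1,2$, and a second group of $2c-1$ tokens prefers experts $3,4$. The scores are independent. They are uniform on $[1-1/\phi,1]$ for preferred experts and uniform on $[0,1/\phi]$ otherwise.

Let $\beta_1^\circ$ be the median of the differences $x_{i1}-x_{i2}$ in the first group, let $\beta_3^\circ$ be the median of the differences $x_{i3}-x_{i4}$ in the second, and let $\beta_2^\circ=\beta_4^\circ=0$. Then $\|\beta^\circ\|_\infty\leq1/\phi$. Let $\xi_i$ be the difference of token $i$ minus the median of its group. After a row step from $\beta^\circ$, the preferred entries of row $i$ are $\psi(\xi_i)$ and $\psi(-\xi_i)$, where $\psi(\xi)=(1-\theta)\xi_+-\theta(-\xi)_+$. They are at least $-1/8$, while all other entries are at most $-3/4$. The function $\psi$ is non-decreasing and $|\psi(\xi)|\leq|\xi|$. Hence $\|\Phi(\beta^\circ)-\beta^\circ\|_\infty\leq\Delta$, where $\Delta$ is the largest of the four spacings between a median and an adjacent order statistic.

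The differences have a triangular density, which is at least $\phi/2$ between its quantiles $1/8$ and $7/8$. For large $m$, the six order statistics involved lie in this range with probability at least $3/4$. After applying the distribution function, each of the four spacings has mean at most $2/m$, so their sum is at most $32/m$ with probability at least $3/4$. Thus $\Delta\leq64/(m\phi)$ with probability at least $1/2$.

On this event, since $\Phi$ is $1$-Lipschitz, the biases after $r\leq m\phi/256$ rounds satisfy
\[
\|\Phi^r(0)\|_\infty\leq2\|\beta^\circ\|_\infty+r\Delta\leq3/8 .
\]
Every token then still selects a preferred expert, so experts $1$ and $2$ receive $2c+1$ tokens.
\end{proof}

\subsection{Quantiles without interpolation}

\begin{prop}\label{prop:endpoint}
Let $\theta\in\{0,1\}$.
\begin{enumerate}[(i)]
\item For generic $X$, the overload of every routing is eventually at most $n-1$.
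\item For $n=3$, $k=1+\theta$ and every $m$ divisible by $3$, there is a non-empty open set of scores on which no routing is ever balanced.
\end{enumerate}
\end{prop}

\begin{proof}
By symmetry we take $\theta=0$.

(i) A positive update $d_v=L(u)$ lowers the contribution of its line to $f$ by at least $d_v$, so the positive updates are summable. The sum of the entries of $R^t$ is bounded, so the negative updates are summable too. Hence $R^t$ converges to a reduced matrix in which every line has $L=0$.

By genericity, the zeros of this limit form a forest, so there are at most $m+n-1$ of them. Each row has at least $k+1$ non-negative entries. The limit thus has at least $mk-(n-1)$ positive entries, with at most $k$ in each row and at most $c$ in each column. For large $t$, every routing selects all of them, and at most $n-1$ others.

(ii) Let $X_0$ consist of the three rows
\[
\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&-1\end{pmatrix}
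\]
and of $c-1$ copies of each cyclic shift of $(1,0,-1)$. Every line of $X_0$ has $L=0$, a property that depends only on the signs of the entries. Let $X$ be within $\epsilon<1/6$ of $X_0$ in every entry, and put $\beta^\circ=(x_{31},x_{32},0)$. A row step from $\beta^\circ$ gives a matrix with the same signs and zeros as $X_0$, so $\Phi(\beta^\circ)=\beta^\circ$. It follows that $\|\Phi^r(0)\|_\infty\leq2\epsilon$ for all $r$. The biased scores stay within $3\epsilon<1/2$ of $X_0$, and expert $3$ always receives $c-1$ tokens.
\end{proof}

For $m=n=3$, this last iteration is median polish. It stays near a table of $L_1$-norm $5$, whereas adding $1$ to the third column and subtracting $1$ from the first two rows gives norm $4$. So the parity assumption of Proposition \ref{prop:polish} cannot be dropped.

\section{Conclusion and perspectives}

We have determined when quantile balancing solves the assignment problem from which it is derived. It does so for all sizes and almost all scores if and only if the quantile is interpolated. In that case the number of steps is smoothed polynomial, and it is polylogarithmic in the batch size for independent tokens with a regular law.

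Our smoothed upper bound is quadratic in $m$ while the lower bound is linear, and we have not tried to optimize the power of $n$. Our results also concern repeated rounds on one batch. A natural next question is how well the biases track the optimum when only a few rounds are made on each batch and the scores change during training.

\end{document}
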